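# Margins of order five reproduce the Gaussian score for generic high-dimensional covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Casa, Ferrari and Huang estimate a sparse covariance matrix by weighting pairwise Gaussian scores so that their sum is close in $L_2$ to the full likelihood score. We determine when this distance can be made zero if margins of up to $k$ variables are allowed, each with one real weight that may depend on the covariance matrix. For a generic matrix of dimension $p\ge5$, the distance is positive when $k\le4$. It is zero for $k=8$ in every dimension, and for $k=5$ in every sufficiently large dimension. Zero covariances can raise the required order. For generic matrices on an Erdős–Rényi pattern of fixed density it is exactly six, with probability tending to one as $p\to\infty$. For tridiagonal matrices with nonzero subdiagonal it is $p$. The proof does not give a numerical value for the dimension from which order five suffices.

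## 1 Introduction

Covariance matrices are often estimated from low-dimensional margins when the joint likelihood is difficult to handle. A composite likelihood adds the log-likelihoods of such margins with scalar weights (Lindsay, 1988; Cox and Reid, 2004; Varin et al., 2011). Its order is the largest number of variables in one margin. Larger margins carry more information, and it is natural to ask at which order nothing is lost.

Let $X\sim N_p(0,\Theta)$, with $\Theta=(\theta_{ij})$ positive definite and $\Omega=\Theta^{-1}$. The truncated pairwise likelihood (TPL) method of Casa, Ferrari and Huang (2024) uses order two. Its weights are real numbers that depend on $\Theta$. They minimize the $L_2$ distance between the composite score and the maximum likelihood (ML) score, plus an $L_1$ penalty. The distance criterion comes from the theory of estimating equations; see Lindsay et al. (2011) and Huang and Ferrari (2021).

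Earlier exact results concern special models. Composite and full likelihood estimators coincide in closed exponential families, including the unrestricted Gaussian model (Mardia et al., 2009; see also Kenne Pagui et al., 2015). The scores still differ, and the agreement need not survive restrictions on $\Theta$. For zero restrictions, Drton and Richardson (2008) identify entries whose ML estimates remain sample covariances. If $\Omega$ vanishes outside a chordal graph, the ML score is a signed sum over cliques and separators (Lauritzen, 1996), but for a generic matrix this has order $p$. Other work optimizes weights for a scalar parameter (Pace et al., 2019), or studies approximations of increasing order (Vecchia, 1988; Huser et al., 2022). We know of no earlier exact representation of bounded order for generic covariance matrices.

In this paper we show that such a representation exists. For generic $\Theta$ and all sufficiently large $p$, the ML score equals a weighted sum of scores of at most five variables, and five cannot be replaced by four. The change is abrupt. On open sets of well-conditioned matrices, the best combination of order four misses a fixed fraction of the score, while order five generically misses nothing. Order eight suffices generically in every dimension.

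A second contribution concerns sparsity. For generic matrices on a class of zero patterns that includes almost every large graph, the required order is exactly six. For generic matrices on a connected pattern, efficiency in the oracle model requires an order greater than the diameter. These results delimit what the TPL criterion can deliver in terms of efficiency. They do not concern its selection consistency.

Section 2 defines the criterion of order $k$ and gives the lower bound. Section 3 states the exact representations and their limits under sparsity. Section 4 contains examples and Section 5 closing remarks. Proofs are in the Appendix.

## 2 Composite scores of higher order

### 2.1 An efficiency criterion of order $k$

For $B\subseteq\{1,\dots,p\}$, let $F_B$ be the $p\times p$ matrix obtained by padding $(\Theta_{BB})^{-1}$ with zeros, with $F_\emptyset=0$. The score of the margin $X_B$, written as a symmetric matrix, is
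$$u_B=\tfrac12F_B(XX^\top-\Theta)F_B. \tag{1}$$
The ML score $u^{ML}$ is the case $B=\{1,\dots,p\}$. For real weights $w=(w_B)_{|B|\le k}$, put $u_w=\sum_Bw_Bu_B$ and define
$$d_k(\Theta)=\min_w \mathrm E\|u^{ML}-u_w\|_F^2,\qquad k^*(\Theta)=\min\{k:d_k(\Theta)=0\}.$$
Apart from the choice of an equivalent norm, $d_2$ is the minimum of the unpenalized TPL criterion. A lower bound on $d_k$ applies to any rule for choosing weights, penalized or not. We call $k^*(\Theta)$ the *exact order* of $\Theta$.

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. A statement holds for *generic* $\Theta\in\mathcal L_G$ if it holds for all positive definite $\Theta\in\mathcal L_G$ outside the zero set of a nonzero polynomial on $\mathcal L_G$. In particular, it holds almost everywhere. When no graph is named, $G$ is complete.

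### 2.2 A lower bound up to order four

Four indices $T=(i,j,l,m)$ can be paired in three ways. For a symmetric matrix $M$, write
$$f_T(M)=(M_{ij}M_{lm},\ M_{jl}M_{im},\ M_{li}M_{jm}).$$

**Theorem 1.** *For every positive definite $\Theta$,*
$$d_2(\Theta)\ge d_3(\Theta)\ge d_4(\Theta)\ge\lambda_{\min}^2(\Theta)\sum_{|T|=4}\ \min_{\alpha\in\mathbb R}\|f_T(\Omega)-\alpha f_T(F_T)\|_2^2. \tag{2}$$

*(i) If $p\ge5$, then $k^*(\Theta)\ge5$ for generic $\Theta$.*

*(ii) There is an absolute constant $c_0>0$ such that, for every $p\ge6$, the inequality $d_4(\Theta)\ge c_0\,\mathrm E\|u^{ML}\|_F^2$ holds on a nonempty open set of matrices with eigenvalues in $[1/4,2]$.*

At order four, each set $T$ has three coefficients to match and only one weight that affects them. At order five there are enough weights, but the coefficients satisfy many linear constraints. The main task is to show that margins of order five obey no constraint beyond those that the ML score also obeys.

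### 2.3 Relationship with efficient estimation

Consider a smooth submodel through $\Theta$ with tangent space $\mathcal L$. Weights $w$ are *efficient* in this submodel if
$$\{\operatorname{tr}(Hu_w):H\in\mathcal L\}=\{\operatorname{tr}(Hu^{ML}):H\in\mathcal L\}. \tag{3}$$
This is the usual condition for the Godambe information to equal the Fisher information.

If $u_w=u^{ML}$, then (3) holds in every submodel. Conversely, suppose that (3) holds for every one-dimensional $\mathcal L$. Then every nonzero $H$ is an eigenvector of $H\mapsto\Theta(\sum_Bw_BF_BHF_B)\Theta$, with nonzero eigenvalue. This map is therefore scalar, and $u_w$ is a nonzero multiple of $u^{ML}$. Thus $k^*(\Theta)$ is the least order at which one set of weights is efficient in all submodels through $\Theta$.

The oracle model for sparse estimation is $\mathcal L_G$, where $G$ is the true pattern. The benchmark of Casa et al. (2024) is the sample covariance with the entries outside $G$ set to zero. Our benchmark is the ML estimator under these restrictions, which generally differs from it (Chaudhuri et al., 2007).

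## 3 Properties

We begin with matrices that have no prescribed zeros.

**Theorem 2 (Exact order of a generic matrix).**

*(i) For every $p$, generic $\Theta$ satisfies $k^*(\Theta)\le8$.*

*(ii) There is an absolute constant $p_0$ such that, for every $p\ge p_0$, generic $\Theta$ satisfies $k^*(\Theta)=5$.*

The scores (1) span a space of dimension $O(p^4)$, so $O(p^4)$ nonzero weights suffice. This rate cannot be improved at order five. Generically $f_T(\Omega)\ne0$ for every $T$, so each set of four variables must lie in a selected margin. At least $\binom p4/5$ margins are therefore needed.

For matrices with zeros we use one of two conditions, which involve an integer $b$.

**G1.** At least $b$ vertices of $G$ are adjacent to all other vertices.

**G2.** Every set of at most $5b+4$ vertices of $G$ has a common neighbor.

**Theorem 3 (Exact order with zeros).** *There is an absolute constant $b$ such that, if $G$ satisfies G1 or G2, then $k^*(\Theta)\le6$ for generic $\Theta\in\mathcal L_G$. If $G$ also has four pairwise nonadjacent vertices, then $k^*(\Theta)=6$ for generic $\Theta\in\mathcal L_G$.*

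Some condition on the graph is necessary, even if efficiency is required only in the oracle model.

**Theorem 4 (Lower bound in the oracle model).** *Let $G$ be connected and let $\Theta\in\mathcal L_G$ be generic. Weights of order $k$ can be efficient in the model $\mathcal L_G$ only if $k>\operatorname{diam}(G)$. If $G$ is a path, this holds for every positive definite $\Theta$ with pattern $G$.*

In particular, on a connected graph that is not complete, no pairwise weights are efficient at a generic matrix. At the orders in Theorems 2 and 3, efficiency is attained even when the weights are estimated.

**Corollary 1 (Efficiency with estimated weights).** *Fix $G$, and let $k$ be an upper bound on the exact order given by Theorem 2 or 3. There are weights $w(\cdot)$ of order $k$, rational on $\mathcal L_G$, with the following property for generic $\Theta\in\mathcal L_G$. Given $n$ independent observations, let $\hat\Theta$ be consistent and belong to $\mathcal L_G$ with probability tending to one. As $n\to\infty$, the composite score equations in $\mathcal L_G$ with weights $w(\hat\Theta)$ have, with probability tending to one, a root that is asymptotically normal with the inverse Fisher information as covariance.*

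The TPL estimator can serve as $\hat\Theta$ whenever it selects $G$ consistently.

## 4 Examples

### 4.1 Sparse at random structure

Let each pair be an edge independently with probability $1-\tau$. Patterns of this kind appear in the simulations of Casa et al. (2024). Put $r=5b+4$ and let $p>r$. Condition G2 fails with probability at most
$$p^r\{1-(1-\tau)^r\}^{p-r}.$$
The probability that no four vertices are pairwise nonadjacent is at most $(1-\tau^6)^{\lfloor p/4\rfloor}$. Both bounds tend to zero for fixed $\tau\in(0,1)$. With probability tending to one, a generic matrix on the graph thus has exact order six. The same holds for the sparse graphs with $1-\tau=p^{-\delta}$ and $0<\delta<1/r$.

### 4.2 Banded structure with hubs

A tridiagonal covariance matrix with nonzero subdiagonal has exact order $p$, by Theorem 4. No weighting of proper margins attains oracle efficiency. Now let $p\ge7$, and add $b$ variables that may be correlated with every variable. The matrix still has $O(p)$ nonzero entries, but by Theorem 3 its generic exact order is six.

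## 5 Conclusion and final remarks

For generic matrices in sufficiently high dimension, the criterion behind pairwise likelihood truncation reaches zero at order five and not before. The order is six on almost every large zero pattern, and it is unbounded on connected patterns of growing diameter.

The weights depend on $\Theta$, may be negative, and are not shown to be bounded near the exceptional set. Corollary 1 is therefore a result for fixed $p$, and we claim no computational advantage over the Gaussian likelihood. The lower bounds five and six concern the score, or equivalently efficiency in all submodels at once. A single submodel may admit a lower order.

The constants $p_0$ and $b$ come from a stabilization argument, and we have not evaluated them. Determining them, and bounding the size of the weights, remain open problems.

## Appendix - Proofs of theorems

We write $B+v$ and $B-v$ for adding and removing a vertex, and $\mathbf 1=(1,1,1)$. We use the standard walk expansion (see Malioutov et al., 2006). Let $a$ be symmetric with zero diagonal, and let $\Theta=I-\epsilon a$ with $\epsilon$ small. Then $(F_B)_{ij}$ is the sum, over walks from $i$ to $j$ inside $B$, of the products of $\epsilon a$ along their edges.

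**Proof of Theorem 1.** Put $r_{ij,lm}=\Omega_{ij}\Omega_{lm}-\sum_Bw_B(F_B)_{ij}(F_B)_{lm}$. By (1),
$$(u^{ML}-u_w)_{im}=\tfrac14\sum_{j,l}(r_{ij,lm}+r_{il,jm})(X_jX_l-\theta_{jl}).$$
For symmetric $M$ we have $\operatorname{var}(X^\top MX)\ge2\lambda_{\min}^2\|M\|_F^2$. Hence
$$\mathrm E\|u^{ML}-u_w\|_F^2\ge\frac{\lambda_{\min}^2}8\sum_{i,j,l,m}(r_{ij,lm}+r_{il,jm})^2.$$
Let $r_1,r_2,r_3$ be the values of $r$ on the pairings of a four-element set. Its 24 orderings contribute $8\sum_{\alpha<\beta}(r_\alpha+r_\beta)^2\ge8\sum_\alpha r_\alpha^2$ to the sum. Thus, for weights of any order,
$$\mathrm E\|u^{ML}-u_w\|_F^2\ge\lambda_{\min}^2\sum_{|T|=4}\Big\|f_T(\Omega)-\sum_{B\supseteq T}w_Bf_T(F_B)\Big\|_2^2. \tag{4}$$
This gives (2).

For (i), let $\Theta=I-\epsilon a$, where $a$ is the adjacency matrix of the cycle $i,v,j,l,m$ and the other vertices are isolated. The leading terms of $f_T(F_T)$ and $f_T(\Omega)$ are $(\epsilon^4,\epsilon^2,\epsilon^4)$ and $(\epsilon^3,\epsilon^2,\epsilon^4)$. Their cross product is therefore a nonzero rational function of $\Theta$, and (2) is generically positive.

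For (ii), take unit variances and $\lfloor p/3\rfloor$ tridiagonal blocks of size three with subdiagonal $1/2$. Set all off-diagonal entries outside the blocks to a small $\epsilon>0$. The eigenvalues then lie in $(1/4,2)$. Let $i,j$ be the ends of one block and $l,m$ the ends of another. As $\epsilon\to0$,
$$f_T(\Omega)\to(1/4,0,0),\qquad \epsilon^{-2}f_T(F_T)\to(0,1,1).$$
For small $\epsilon$, each such $T$ contributes more than $1/25$ to the sum in (2). Since $f_T(F_T)\neq0$, this persists in a neighborhood of $\Theta$. There $d_4\ge\binom{\lfloor p/3\rfloor}2/400$, while
$$\mathrm E\|u^{ML}\|_F^2=\tfrac14\{(\operatorname{tr}\Omega)^2+\operatorname{tr}\Omega^2\}\le8p^2.\qquad\square$$

The upper bounds rest on a system of linear equations indexed by vertex sets. A *symbol* $[ij|lm]$ is an unordered pair of disjoint sets $\{i,j\}$ and $\{l,m\}$, where $i=j$ and $l=m$ are allowed. Let $y$ be a vector indexed by symbols, and identify each symbol with the corresponding basis vector. For $|B|\ge2$ define
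$$\Phi_B(y)=\sum_{\{P,P'\}}a_Pa_{P'}\;y[\text{ends of }P\,|\,\text{ends of }P'].$$
The sum runs over unordered pairs of disjoint undirected paths that together cover $B$. Here $a_P$ is the product of $a$ along $P$, and a single vertex is a path of weight one. For distinct $i,j,l$, put
$$\gamma_{ijl}=\sum_{m\ne i,j}a_{im}[ij|lm]-\sum_{m\ne i,l}a_{im}[il|jm]. \tag{5}$$

These vectors satisfy $\Phi_B(\gamma_{ijl})=0$ for all $B$. This is clear unless $i,j,l\in B$. In that case, $\Phi_B$ maps each sum in (5) to the total weight of the paths from $j$ to $l$ that cover $B$. The first sum cuts such a path just after $i$, and the second cuts it just before $i$.

The only symbols in (5) with fewer than four indices are among $[jl|ii]$, $[li|jj]$ and $[ij|ll]$. In these coordinates, $\gamma_{ijl},\gamma_{jli},\gamma_{lij}$ are
$$(0,-a_{ij},a_{li}),\qquad(a_{ij},0,-a_{jl}),\qquad(-a_{li},a_{jl},0). \tag{6}$$
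They span the plane orthogonal to $(a_{jl},a_{li},a_{ij})$ whenever that vector is nonzero.

Let the entries of $a$ be independent indeterminates on the edges of $G$ and zero elsewhere, and work over the field of rational functions in them. For a vertex set $D$, consider the following property.

> $\mathrm P_k(G,D)$: if $y$ is supported on symbols whose indices include $D$, and $\Phi_B(y)=0$ for $2\le|B|\le k$, then $y$ is a linear combination of the $\gamma_{ijl}$ with $D\subseteq\{i,j,l\}$.

The property is trivial when $|D|\ge5$.

**Lemma 1.** *(i) $\mathrm P_k(G,D)$ holds if and only if the same statement holds for some real matrix $a$ supported on the edges of $G$. (ii) For $v\notin D$, $\mathrm P_k(G-v,D)$ and $\mathrm P_k(G,D+v)$ together imply $\mathrm P_k(G,D)$.*

**Proof.** The $\gamma_{ijl}$ always solve the equations. The property therefore says that the rank of the equations and the rank of the admissible $\gamma_{ijl}$ add up to the number of unknowns. Specialization cannot increase either rank, and it preserves both for generic $a$. This proves (i).

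For (ii), restrict a solution to the symbols that avoid $v$. By $\mathrm P_k(G-v,D)$, subtracting admissible vectors (5) makes this restriction zero. The remainder is covered by $\mathrm P_k(G,D+v)$. $\square$

**Lemma 2.** *If $\mathrm P_k(G,\emptyset)$ holds, then $k^*(\Theta)\le k$ for generic $\Theta\in\mathcal L_G$.*

**Proof.** Let $\mathcal Q$ be the space of quadratic forms in the entries of a symmetric matrix $F$. Let $\mathcal V_k\subseteq\mathcal Q$ consist of the forms that vanish at all $F_B$ with $|B|\le k$. It suffices to show that these forms vanish at $\Omega$. By linear duality there are then weights with $q(\Omega)=\sum_{|B|\le k}w_Bq(F_B)$ for all $q\in\mathcal Q$, and (1) gives $u_w=u^{ML}$.

For $l\ne i$, the form
$$R_{ijl}(F)=F_{ij}(F\Theta)_{li}$$
vanishes at every $F_B$, including $\Omega$. Its first factor is zero if $i\notin B$, and its second is zero if $i\in B$. The span $\mathcal I$ of these forms is thus contained in $\mathcal V_k$. We show that the two spaces are equal.

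The monomials of $\mathcal Q$ are of three kinds:

- the $p$ squares $F_{ii}^2$;
- the products $F_{ij}F_{lm}$ that correspond to symbols, of which there are $n_1$, say;
- the products $F_{ij}F_{il}$ with $l\ne i$, of which there are $n_2$, say.

Choose a real $a$ as in Lemma 1(i), let $\nu$ be the rank of the vectors (5), and set $\Theta=I-\epsilon a$. Then $R_{ijl}\to F_{ij}F_{il}$ as $\epsilon\to0$. For distinct $i,j,l$,
$$\epsilon^{-1}(R_{ilj}-R_{ijl})=\sum_ma_{im}(F_{ij}F_{lm}-F_{il}F_{jm}),$$
which equals $\gamma_{ijl}$ modulo monomials of the third kind. Hence, for small $\epsilon\ne0$,
$$\dim\mathcal I\ge n_2+\nu. \tag{7}$$

Next let $q_y=\sum y[ij|lm]F_{ij}F_{lm}$, the sum being over symbols. In the walk expansion, inclusion–exclusion over the subsets of $B$ retains the pairs of walks that together visit exactly $B$. Such a pair has at least $|B|-2$ edges, with equality only for two disjoint paths. Therefore
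$$\epsilon^{2-|B|}\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}q_y(F_{B'})\to\Phi_B(y).$$
By hypothesis, the functionals $\Phi_B$ with $|B|\le k$ have rank $n_1-\nu$. Evaluations at singletons vanish on the forms $q_y$ and separate the $p$ squares. For small $\epsilon\ne0$, the evaluations with $|B|\le k$ thus have rank at least $p+n_1-\nu$. So $\dim\mathcal V_k\le n_2+\nu$.

This inequality and (7) are lower bounds on the ranks of matrices that are rational in $\Theta$. They extend to generic $\Theta\in\mathcal L_G$, and give $\mathcal V_k=\mathcal I$. $\square$

The next lemma is the main step. The polynomial $c$ in its proof is the classical pentad of factor analysis, which vanishes on two-factor models (see Drton et al., 2007). The stabilization argument is in the spirit of Church et al. (2015), but uses none of their results. We do use the fact that the inclusion matrix of the four-element subsets against the five-element subsets of a nine-element set is nonsingular over $\mathbb R$ (Gottlieb, 1966).

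**Lemma 3.** *There is a constant $p_0\ge5$ such that $\mathrm P_5(G,D)$ holds whenever $G$ has at least $p_0$ vertices and is complete, or complete except for one edge contained in $D$.*

**Proof.** *Step 1: reduction to one unknown for each four-element set.* Let $y$ be a solution supported on symbols that include $D$. The equations with $|B|=2$ give $y[ii|jj]=0$. By (6) and the equations with $|B|=3$, we may subtract admissible vectors (5) so that $y$ also vanishes on symbols with three indices.

For $T=(i,j,l,m)$, let $y_T$ list the values of $y$ on the three pairings, ordered as in $f_T$. Put $t_T=f_T(a)$. For $v\notin T$, let $s_T(v)$ have entry $a_{iv}a_{jv}a_{lm}+a_{ij}a_{lv}a_{mv}$ at the pairing $[ij|lm]$, and similarly at the other two. The remaining equations are
$$y_T\cdot t_T=0\quad(|T|=4),\qquad\sum_{v\in B}y_{B-v}\cdot s_{B-v}(v)=0\quad(|B|=5). \tag{8}$$

Let $g_T$ be the cross product $t_T\times\mathbf 1$. It is nonzero, and as a function on pairings it changes sign when two indices of $T$ are exchanged. By (5), the solution
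$$\rho_{ijl}=a_{jl}\gamma_{ijl}+a_{li}\gamma_{jli}+a_{ij}\gamma_{lij}$$
equals $g_{(i,j,l,m)}$ on each set $\{i,j,l,m\}$ and vanishes on all other symbols.

Define $c(i,j,l,m,v)=g_T\cdot s_T(v)$. It is alternating in the first four indices. Applying (8) to $\rho_{ijl}$ shows that it also changes sign when $m$ and $v$ are exchanged, so it is alternating in all five. It equals one when $a$ is the adjacency matrix of the cycle $i,v,j,l,m$. Hence $c(B)$ is a nonzero polynomial for every ordered five-element set $B$, even if one edge is missing.

Let $\eta_T$ be the vector in the span of $t_T$ and $\mathbf 1$ with $\eta_T\cdot t_T=0$ and $\eta_T\cdot\mathbf 1=1$. By the first equation in (8),
$$y_T=Y_T\eta_T+\zeta(T)g_T,$$
where the scalar $Y_T$ is symmetric and $\zeta(T)$ is alternating in the indices. Both vanish unless $T\supseteq D$. For an alternating function $\psi$, let $\delta\psi(v_0,\dots,v_r)=\sum_j(-1)^j\psi(v_0,\dots,\widehat{v_j},\dots,v_r)$. The second equation in (8) becomes
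$$h_B(Y)+c(B)\,\delta\zeta(B)=0,\qquad h_B(Y)=\sum_{v\in B}Y_{B-v}\;\eta_{B-v}\cdot s_{B-v}(v). \tag{9}$$
Since $\delta\delta=0$, on every six-element set we have
$$\delta\{h(Y)/c\}=0. \tag{10}$$

It suffices to prove that (10) forces $Y=0$. Indeed, suppose $Y=0$ and fix a vertex $o\notin D$. Subtract $\zeta(i,j,l,o)\rho_{ijl}$ for each triple avoiding $o$; only triples containing $D$ contribute. Now $\zeta$ vanishes on sets containing $o$, and (9) with $B=T+o$ shows that it vanishes on every $T$.

*Step 2: stabilization.* Use the vertex set $\mathbb N$, with the same missing edge if there is one. Let $K$ be the field of rational functions in all the edge variables, and $K_W$ the subfield generated by those inside $W$. For finite $W\supseteq D$, let $\mathcal Y(W,D)$ be the space of solutions of (10) on $W$, over $K$, that are supported on sets containing $D$.

We show by downward induction on $|D|$ that $\mathcal Y(W,D)=0$ for all large $|W|$. This is trivial for $|D|\ge5$. Up to relabeling there are finitely many other cases, so a single $p_0$ will serve for all.

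The restriction map $\mathcal Y(W+v,D)\to\mathcal Y(W,D)$ has kernel $\mathcal Y(W+v,D+v)$. By induction it is injective for large $|W|$. By symmetry, $\dim\mathcal Y(W,D)$ depends only on $|W|$. This dimension is eventually nonincreasing, hence eventually constant. So all restriction maps between sufficiently large sets are bijective.

Suppose that the constant dimension is positive. Choose a large set $Z$ disjoint from $D$, and a nonzero $Y\in\mathcal Y(D\cup Z,D)$ with entries in $K_{D\cup Z}$. It extends uniquely to each finite $W\supseteq D\cup Z$. The extension is the unique solution of a linear system over $K_W$, so its entries lie in $K_W$. In particular, for each four-element set $T\supseteq D$,
$$Y_{T'}\in K_{Z\cup T}\quad\text{for all }T'\subseteq Z\cup T. \tag{11}$$

Step 3 shows that $Y_T=0$ whenever $T$ is disjoint from $Z$. Then $Y$ vanishes on $D\cup Z'$ for a large set $Z'$ disjoint from $Z$. By injectivity it vanishes on $D\cup Z\cup Z'$, a contradiction.

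*Step 3: specialization to a two-factor model.* Let $N\supseteq D$ be any nine-element set disjoint from $Z$. Define a substitution $\varphi$ by
$$a_{ij}\mapsto\lambda_i\lambda_j(x_i+x_j),\qquad i,j\in N,\ i\ne j,$$
leaving the other variables unchanged. The $\lambda_i$ and $x_i$ are new indeterminates, except that $x_j=-x_i$ if $ij$ is the missing edge.

For a four-element set $T$ with $D\subseteq T\subseteq N$, the images of the edge variables inside $T$ are algebraically independent. To see this, note that the graph on $T$ is connected and contains a triangle. The scalings $\lambda$ therefore move these variables in four dimensions, while fixing the ratios of the entries of $t_T$. At $\lambda=1$ and $x_m=0$,
$$t_T=\big(x_l(x_i+x_j),\ x_i(x_j+x_l),\ x_j(x_l+x_i)\big),$$
which is an invertible linear image of $(x_ix_j,x_jx_l,x_lx_i)$. The ratios thus supply the other two dimensions. If $ij$ is missing, only one more dimension is needed, and it is supplied by the nonconstant ratio $(x_i-x_l)/(x_i+x_l)$.

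Consequently, the ring of fractions whose denominators are not annihilated by $\varphi$ contains each field $K_{Z\cup T}$. The map $\varphi$ is a homomorphism on this ring, and it is injective on each of these fields.

Let $\sigma_1(T)$ and $\sigma_3(T)$ be the first and third elementary symmetric functions of $(x_i)_{i\in T}$. Expanding the definition of $s_T(v)$ gives, for $v\in N\setminus T$,
$$\varphi(s_T(v))=2\lambda_v^2x_v\,\varphi(t_T)+\mu_{T,v}\mathbf 1,\qquad\mu_{T,v}=\lambda_v^2\{\sigma_3(T)+x_v^2\sigma_1(T)\}\prod_{i\in T}\lambda_i.$$
Hence $\varphi(c(T,v))=0$ and $\varphi(\eta_T\cdot s_T(v))=\mu_{T,v}$.

Take a five-element set $B$ with $D\subseteq B\subseteq N$, and a vertex $o\in Z$. Equation (10) on $B+o$ reads
$$h_B(Y)=c(B)\sum_{v\in B\setminus D}\pm\frac{h_{B-v+o}(Y)}{c(B-v+o)}.$$
By (11), the summand indexed by $v$ lies in $K_{Z\cup(B-v)}$. We may therefore apply $\varphi$, and obtain
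$$\sum_{v\in B\setminus D}\mu_{B-v,v}\,\varphi(Y_{B-v})=0. \tag{12}$$

The coefficient matrix of (12) has full column rank. If no edge is missing, evaluate it at $\lambda=x=1$, where every $\mu_{T,v}$ equals 8. Otherwise use the same values, but with $x=0$ at the ends of the missing edge; every $\mu_{T,v}$ then equals 2. In both cases we obtain a multiple of the columns $T\supseteq D$ of the nonsingular inclusion matrix, with zero rows removed. Thus $\varphi(Y_T)=0$, and so $Y_T=0$, for all $T\subseteq N$. $\square$

**Lemma 4.** *Let $b=\max(p_0,7)$. Suppose that $G$ has a set $Z$ of $b$ vertices, each adjacent to all other vertices. Then $\mathrm P_6(G,D)$ holds for every $D$ disjoint from $Z$.*

**Proof.** By Lemma 1(ii) and induction on the number of vertices outside $D\cup Z$, we may assume that there are none. If $|D|\le2$, Lemma 3 applies. For $|D|=4$ and $|D|=3$ we use Lemma 1(i).

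Let $|D|=4$. For each pair $ij$ in $D$, choose a different vertex $z_{ij}\in Z$ and join it to $i$ and $j$ with weight one. Give all other edges weight zero. The equation for $B=D+z_{ij}+z_{lm}$ is $y[ij|lm]=0$, as required.

Let $|D|=3$. Give weight zero to edges inside $D$ and inside $Z$, and generic weights to the others. For $z\in Z$ and $D=\{i,j,l\}$, define vectors in $\mathbb R^D$ by
$$\pi_i(z)=a_{jz}a_{lz},\qquad\xi_i(z)=a_{iz}\,y[iz|jl].$$
Any three of the $\pi(z)$ are linearly independent. The equations for $B=D+z$ are $\sum_i\pi_i(z)y[ii|jl]=0$, so $y[ii|jl]=0$. The equations for $B=D+z+z'$ are
$$\xi(z)\cdot\pi(z')+\xi(z')\cdot\pi(z)=0,\qquad z\ne z'.$$

We now argue as in the identification of factor loadings (Anderson and Rubin, 1956). Choose a matrix $M$ with $\xi(z)=M\pi(z)$ at three vertices of $Z$. At the remaining vertices, of which there are at least four, the equations give $\xi(z)=-M^\top\pi(z)$. For distinct remaining vertices they then give $\pi(z')^\top(M+M^\top)\pi(z)=0$. Hence $M$ is skew-symmetric, and $\xi=M\pi$ on all of $Z$. By (5), the vectors $\gamma_{ijl},\gamma_{jli},\gamma_{lij}$ correspond to a basis of the skew-symmetric matrices. $\square$

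**Proof of Theorem 2.** Part (ii) follows from Lemmas 2 and 3 and Theorem 1(i).

For part (i), there is nothing to prove if $p\le8$. Consider $p=9$. In the notation of Lemma 2, $n_1=\binom92+3\binom93+3\binom94=666$, and (6) gives $\nu\ge2\binom93=168$ for generic $a$. The proof of (7) does not use $\mathrm P_k$. So, for generic $\Theta$, quadratic forms span at most $9+666-168=507$ dimensions as functions on the points $F_B$.

Linear forms add nothing, because $F_{ij}=F_{ij}(F\Theta)_{ii}$ at every $F_B$. Constants add at most one dimension. Since $508<2^9$, there are rational functions $\alpha_B(\Theta)$, not all zero, such that
$$\sum_B\alpha_B\,q(F_B)=0\quad\text{for every polynomial }q\text{ of degree at most two}. \tag{13}$$

We claim that the coefficient of the full set can be taken nonzero. We use the principal pivot symmetry of symmetric matrices (compare Holtz and Sturmfels, 2007). Since (13) is a rational identity, positive definiteness is not needed here. In $\mathbb R^9\oplus\mathbb R^9$, let
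$$L_\Theta=\{(x,\Theta x)\},\qquad\Lambda_B=\{(x,y):x_{B^c}=0,\ y_B=0\}.$$
In the coordinates $(x,y')=(x,\Theta x-y)$, these spaces are $\{y'=0\}$ and $\{x=F_By'\}$.

Choose $S$ with $\alpha_S\ne0$, and let $J$ replace $(x_i,y_i)$ by $(y_i,-x_i)$ for each $i\notin S$. The map $J$ is symplectic and sends $\Lambda_B$ to $\Lambda_{B\triangle S^c}$. It sends a generic $L_\Theta$ to some $L_{\Theta'}$, and $\Theta\mapsto\Theta'$ is a birational map of symmetric matrices. In the coordinates attached to $\Theta$ and $\Theta'$, it preserves $\{y'=0\}$, so it has the form $(x,y')\mapsto(M_1x+M_2y',M_3y')$. Therefore
$$F_{B\triangle S^c}(\Theta')=\{M_1F_B(\Theta)+M_2\}M_3^{-1}.$$
This map is affine in $F_B$. It turns (13) into a relation for generic $\Theta'$ in which the full set has coefficient $\alpha_S$, proving the claim.

Now let $p\ge9$ and $|B|\ge9$. Split $B$ into disjoint sets $A$ and $C$ with $|A|=9$. Let $\bar\Theta$ be the conditional covariance of $X_A$ given $X_C$, which is generic when $\Theta$ is. Block inversion gives
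$$F_{A'\cup C}(\Theta)=F_C(\Theta)+M\,F_{A'}(\bar\Theta)\,M^\top,\qquad A'\subseteq A,$$
with a matrix $M$ that does not depend on $A'$. By (1) and the claim applied to $\bar\Theta$, the score $u_B$ is a linear combination of scores of proper subsets of $B$. Repeating this reduces $u^{ML}$ to order eight. $\square$

**Proof of Theorem 3.** Take $b$ from Lemma 4. Under G1, the upper bound follows from Lemmas 2 and 4.

Under G2, let $\Gamma(U)$ be the set of common neighbors of $U$, with $\Gamma(\emptyset)$ the whole vertex set. We claim that $\mathrm P_6(G[W],D)$ holds whenever $W\supseteq D\cup\Gamma(U)$ for some $U$ with $|U|\le b|D|$. The case $D=U=\emptyset$ gives the upper bound by Lemma 2.

We use downward induction on $|D|$, starting from the trivial case $|D|=5$. If $|D|\le4$, G2 allows us to choose, one vertex at a time, a clique $Z\subseteq\Gamma(U\cup D)$ of size $b$. Put
$$W_0=D\cup Z\cup\Gamma(U\cup Z)\subseteq W.$$
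Lemma 4 gives $\mathrm P_6(G[W_0],D)$. Add the vertices of $W\setminus W_0$ one at a time. When adding $v$ produces $W'$, the induction hypothesis with $U\cup Z$ gives $\mathrm P_6(G[W'],D+v)$. Lemma 1(ii) then gives $\mathrm P_6(G[W'],D)$. This proves the claim.

For the lower bound, let $T=(i,j,l,m)$ be pairwise nonadjacent, so that $F_T$ is diagonal. If $T\subseteq B$ and $|B|\le5$, then $F_B-F_T$ is symmetric of rank at most one. Hence $f_T(F_B)$ is a multiple of $\mathbf 1$.

Under either condition, $T$ has two distinct common neighbors $z,z'$. If the pattern of $\Theta$ consists only of the paths $i,z,j$ and $l,z',m$, then exactly one entry of $f_T(\Omega)$ is nonzero. So $f_T(\Omega)$ is not a multiple of $\mathbf 1$ for generic $\Theta\in\mathcal L_G$, and (4) gives $d_5(\Theta)>0$. $\square$

**Proof of Theorem 4.** Choose $i,j$ at distance $\operatorname{diam}(G)$, and suppose that $k\le\operatorname{diam}(G)$. For $H\in\mathcal L_G$, the matrix $F_BHF_B$ is block diagonal over the components of $G[B]$. If $|B|\le k$, no component contains both $i$ and $j$. Thus $X_iX_j$ does not occur in $\operatorname{tr}(Hu_w)$.

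On the other hand, $\Theta\in\mathcal L_G$ and $\operatorname{tr}(\Theta u^{ML})=(X^\top\Omega X-p)/2$. So (3) fails whenever $\Omega_{ij}\ne0$. For a tridiagonal matrix, $\Omega_{1p}=\pm\prod_l\theta_{l,l+1}/\det\Theta$, which proves the statement for paths. Specializing to a path from $i$ to $j$ shows that $\Omega_{ij}\ne0$ generically on any connected graph. $\square$

**Proof of Corollary 1.** The identity $u_w=u^{ML}$ is a linear system in $w$ with coefficients rational in $\Theta$. It is generically solvable, so it has a rational solution $w(\cdot)$. This solution is continuous at generic $\Theta$, and hence $w(\hat\Theta)\to w(\Theta)$ in probability.

Each marginal score has mean zero. At the true parameter, the summed composite score therefore differs from the summed ML score by $o_p(n^{1/2})$. The expected derivative of $u_B$ is minus its covariance with $u^{ML}$. The averaged derivative of the composite score thus converges in probability, locally uniformly, to a continuous function whose value at $\Theta$ is minus the Fisher information. This matrix is nonsingular, so the inverse function theorem gives a root with the same first-order expansion as the ML estimator. $\square$
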